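\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Jtop}{J^{\mathrm{top}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Eigenvectors of random band matrices\\ with non-centred entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-periodic real symmetric $N\times N$ band matrices of bandwidth $w$, where $N^q\le w\le\sqrt N$ for some $q>0$. The entries in the band are i.i.d.\ up to symmetry, have all moments, and have non-zero mean. For entries with a density $e^{-V}$, $V''$ bounded above, we show that the threshold for localisation of all eigenvectors is $w\approx N^{1/3}$, in contrast to the threshold $N^{1/2}$ known from centred ensembles. For $N^{1/3}\ll w\ll N^{1/2}$ localised and delocalised eigenvectors coexist, and there is a mobility edge at distance $N/w^2$ from the extreme eigenvalue. All eigenvectors decay exponentially on the scale $w^3$, and a typical eigenvector with eigenvalue of size $E$ is carried by at most $w(w+E^2)$ sites. For $E\ge w^{2/3}$ it needs at least $\min(N,E^3)$ sites, and this lower bound requires no density. The thresholds and the numbers of sites are determined up to powers of $\log N$, with probability tending to one.
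\end{abstract}

\section{Introduction}

The subject of this paper is the shape of the eigenvectors of real symmetric random matrices
\[
X_N=\big(X_N(u,v)\big)_{u,v=1}^N,\qquad X_N(u,v)=0\quad\text{for } |u-v|>b_N,
\]
whose entries inside the band have a non-zero mean. We drop the index $N$ and write $w=2b+1$ for the bandwidth. The eigenvalues are denoted by $\lambda_j$ and an orthonormal basis of eigenvectors by $\psi^{(j)}$. The phrase \emph{with high probability} means with probability tending to one as $N\to\infty$.

\begin{definition}\label{def:ens}
We call $X$ a \emph{(strict) Wigner band ensemble} if the entries $X(u,v)$, $0\le v-u\le b$, are independent with a common law $\rho$ that does not depend on $N$ and has finite moments of all orders. Its mean is denoted by $m$. We always assume that for some fixed $q>0$
\begin{equation}\label{eq:range}
N^q\le w\le \sqrt N .
\end{equation}
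The ensemble is \emph{regular} if $\rho$ has a density $e^{-V}$ with $V\in C^2(\IR)$ and $\sup V''<\infty$.
\end{definition}

Three comments on this definition may be helpful. First, the band is not continued periodically. Secondly, Gaussian laws are regular, and so is the convolution of any law having all moments with a Gaussian of arbitrarily small variance. Discrete laws are not. We use regularity only to prove localisation. Thirdly, an ensemble with $m\neq0$ can be divided by $m$. We therefore take $m=1$ unless stated otherwise.

We measure the number of sites that carry a vector in two related ways.

\begin{definition}\label{def:ext}
The \emph{participation number} of a unit vector $\psi\in\IR^N$ is $\Lambda(\psi)=\|\psi\|_1^2\in[1,N]$. The vector is \emph{$(L,\delta)$-extended} if $\sum_{u\in A}\psi_u^2\le\delta$ for every set $A$ of at most $L$ sites.

Let $J=J_N\subset\IR$ and $L=L_N$ be deterministic. We say that \emph{most eigenvectors in $J$ are $L$-extended} if for every $\delta>0$, with high probability, all but a fraction $\delta$ of the $\psi^{(j)}$ with $\lambda_j\in J$ are $(L,\delta)$-extended.
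\end{definition}

Apart from the $n$ largest ones, the entries of $\psi$ are at most $\|\psi\|_1/n$ in modulus. They therefore carry squared mass at most $\Lambda(\psi)/n$. In particular, an $(n,\frac12)$-extended vector has $\Lambda(\psi)\ge n/2$.

For centred band matrices the localisation length in the bulk was predicted to be $w^2$, which puts the transition at $w\approx\sqrt N$ \cite{CMI,FM}. Delocalisation above this threshold was proved by Yau and Yin \cite{YY} and by Erd\H{o}s and Riabov \cite{ER}. Following \cite{Sch,CS,CPSS}, Drogin \cite{Dr} proved localisation on the scale $w^2$ for block tridiagonal matrices with full blocks and smooth centred entries.

In a full matrix a non-zero mean creates a single outlier \cite{FK}. In a band matrix it is a perturbation of large rank, so that results on finite rank deformations such as \cite{Au} do not apply. Kirsch and Kriecherbauer \cite{KK} were led to this situation by exchangeable entries. They showed that the semicircle law on the scale $\sqrt w$ survives, whereas the operator norm grows to $|m|w$. The range between these two scales is filled with outliers. Recently Chakraborty and Luh \cite{CL} analysed any fixed number of leading eigenvectors of a periodic band matrix with Bernoulli entries, and found a transition for them at $w\approx N^{3/5}$.

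Thus the known thresholds, for the centred bulk and for the top eigenvectors, both suggest localisation when $w\ll\sqrt N$. Our main result shows that the outliers in between behave differently. We use the energy windows
\[
J_E=\{\lambda: E\le|\lambda|\le 2E\},\qquad \Jtop_\Delta=\{\lambda:\lambda\ge w-\Delta\},
\]
where $E$ and $\Delta$ may depend on $N$. The large constant $C_0$ is fixed in Lemma~\ref{lem:count}.

\begin{theorem}\label{thm:main}
Let $X$ be a regular Wigner band ensemble with mean $1$ that satisfies \eqref{eq:range}, and let $\varepsilon>0$.
\begin{itemize}
\item[a)] If $w\le N^{1/3-\varepsilon}$, then with high probability every eigenvector has $\Lambda\le N^{1-\varepsilon}$.
\item[b)] Let $N^{1/3+\varepsilon}\le w\le N^{1/2-\varepsilon}$.
\begin{enumerate}
\item With high probability every eigenvector with $\lambda\ge w-N^{1-\varepsilon}/w^2$ has $\Lambda\le N^{1-\varepsilon/2}$.
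\item If $N/w^2\le\Delta\le w/4$, then most eigenvectors in $\Jtop_\Delta$ are $N/\log^6N$-extended. The same holds in $J_E$ if $N^{1/3}\le E\le w/2$.
\item If $C_0\sqrt w\le E\le (N^{1-\varepsilon}/w)^{1/2}$, then with high probability the average of $\Lambda$ over the eigenvectors in $J_E$ is at most $N^{1-\varepsilon/2}$. The same holds in $\{|\lambda|\le C_0\sqrt w\}$.
\end{enumerate}
\end{itemize}
\end{theorem}

The threshold for localisation of all eigenvectors is therefore $N^{1/3}$, and the first two statements of b) locate a mobility edge at $w-\lambda\approx N/w^2$. The theorem follows from the bounds on the typical participation number in the table below. Powers of $\log N$ are omitted. The upper bounds need regularity and the lower bounds do not.
\begin{center}
\begin{tabular}{lll}
window & lower bound & upper bound\\ \hline
$|\lambda|\le C_0\sqrt w$ & none proved here & $w^2$\\
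$J_E$, \ $C_0\sqrt w\le E\le w/2$ & $\min(N,E^3)$ if $E\ge w^{2/3}$ & $wE^2$\\
$\Jtop_\Delta$, \ $\log^2N\le\Delta\le w/4$ & $\min(N,w^2\Delta)$ & $w^2\Delta$
\end{tabular}
\end{center}
The bounds match in the last line and for $E$ of order $w$. They do not match for $E\ll w$. Consequently we locate the second, inner transition only between $\sqrt{N/w}$ and $N^{1/3}$. We expect the upper bound $wE^2$ to be the correct one, but do not prove this.

The outer mobility edge has a counterpart for the Schr\"odinger operator with white noise potential. There Dumaz and Labb\'e \cite{DL1,DL2} showed that eigenfunctions delocalise when the energy reaches the length of the interval. In the units of \cite{CL}, namely $w^{5/3}$ for length and $w^{-1/3}$ for energy, this reads $\Delta\approx N/w^2$. Our proofs do not use a continuum limit.

We now describe the organisation of the paper and the origin of the methods. Section~\ref{sec:prelim} collects elementary facts on the matrix of means, on the centred part and on the number of outliers.

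Section~\ref{sec:loc} contains the upper bounds. They all come from one inequality, Proposition~\ref{prop:master}. As in Kunz and Souillard \cite{KS}, we use an eigenpair in place of the diagonal entries as coordinates. We then deform the matrix in two opposite directions, as in Pfister's proof of the Mermin--Wagner theorem \cite{Pf}. The principle that fluctuations force decay was applied to band matrices in \cite{Sch} and combined with such deformations in \cite{CPSS}. The closest predecessor is \cite{Dr}, where the deformation is adapted to a single vector. Our new ingredient is a triangular congruence, built from the eigenvector, that preserves the band exactly. Its cost can be expressed through the eigenvector itself, and this is how the dependence on the energy enters. The inequality gives exponential decay of all eigenvectors on the scale $w^3$ (Theorem~\ref{thm:exp}) and the last column of the table (Theorem~\ref{thm:upper}). As a by-product it gives the scale $w^2$ for centred regular ensembles. These have triangular off-diagonal blocks, a case not covered in \cite{Dr}.

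In Section~\ref{sec:deloc} we prove the lower bounds (Theorem~\ref{thm:lower}). A counting argument of Birman--Schwinger type confines most eigenvectors to a thin set of momenta. The classical $L^4$ argument for frequencies on a convex curve \cite{Fe,Zy} then shows that they are spread out. Section~\ref{sec:final} completes the proof of Theorem~\ref{thm:main} and treats exchangeable entries. Two moment estimates are proved in the Appendix.

Constants $C,c>0$ may change from line to line. They depend only on $\rho$ and $q$ unless stated otherwise, and $N$ is assumed to be large.

\section{Wigner band ensembles with non-zero mean}\label{sec:prelim}

We write $X=mB+W$, where $B$ has entries $1$ inside the band and $W$ is centred. We discuss the two summands in turn and then count eigenvalues.

\subsection{Warm up: The matrix of means}

Vectors on $I=\{1,\dots,N\}$ are extended by zero to $\IZ$. We put $\hat f(k)=\sum_uf_ue^{-iku}$, and $dk$ denotes normalised Lebesgue measure on $[-\pi,\pi]$. Every orthonormal basis of $\IR^N$ satisfies
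\begin{equation}\label{eq:parseval}
\sum_j|\hat\psi^{(j)}(k)|^2=N .
\end{equation}
The matrix $B$ is the compression to $I$ of the convolution $P$ on $\ell^2(\IZ)$ with symbol
\[
p(k)=\sum_{|u|\le b}e^{iku}=\frac{\sin(wk/2)}{\sin(k/2)} .
\]
The corresponding Dirichlet form is
\[
\cE(f)=\langle f,(w-P)f\rangle=\sum_{u,v\in\IZ,\ 0<v-u\le b}(f_u-f_v)^2\le 2w\|f\|^2 .
\]
An \emph{arch} is an arc of the circle between consecutive zeros of $p$. Its \emph{height} $h$ is the maximum of $|p|$ on it. The \emph{main arch} is $\{|k|<2\pi/w\}$ and has height $w$.

\begin{lemma}\label{lem:symbol}
a) We have $|p|\le\min(w,\pi/|k|)$, $|p'|\le Cw\min(w,1/|k|)$ and $w-p\ge c\min(w,w^3k^2)$. For $E\le w$, at most $Cw/E$ arches have height $\ge E/4$.

b) On every arch the function $s=\log(h/|p|)$ satisfies $s''\ge cw^2$ and $|s'|\ge cw\sqrt s$.
\end{lemma}

\begin{proof}
Part a) is read off from the two formulas for $p$. For b) use
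\[
|p(k)|=\prod_{j=1}^{w-1}|2\sin((k-2\pi j/w)/2)| .
\]
The $j$-th factor contributes $\frac14\sin^{-2}((k-2\pi j/w)/2)$ to $s''$, and the nearest zero is within distance $2\pi/w$. The bound on $s'$ follows by integrating $s's''$ from the minimum of $s$.
\end{proof}

\subsection{The centred part}

In the regular case put $\Gamma=\frac12\sup V''$, so that
\begin{equation}\label{eq:taylor}
V(t+s)\le V(t)+V'(t)s+\Gamma s^2 .
\end{equation}
Let $G$ be the upper triangular matrix with $G(u,v)=V'(X(u,v))$ for $0\le v-u\le b$ and all other entries zero.

\begin{lemma}\label{lem:event}
There are events $\Omega_N$ with $\IP(\Omega_N)\to1$ on which the following holds.
\begin{itemize}
\item[a)] $\|W\|\le C\sqrt w$, and $|\langle1_J,W1_{J'}\rangle|\le w\log N$ for all intervals $J,J'\subset I$ of at most $w$ points. In the regular case $G$ satisfies the same bounds.
\item[b)] $|\langle f,Wf\rangle|\le\frac12\cE(f)+C\log N\,\|f\|^2$ for all $f\in\IR^N$.
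\end{itemize}
\end{lemma}

\begin{proof}
It is proved in \cite[Section 4.1]{KK} that for $w\ge N^q$, almost surely, $\limsup\|W\|/\sqrt w$ is at most twice the standard deviation of $\rho$. With high probability no entry of $W$ exceeds $\sqrt w$ in modulus, and truncation at this level changes the mean by $O(w^{-2})$. Each $\langle1_J,W1_{J'}\rangle$ is a sum of at most $w^2$ independent terms. By Bernstein's inequality its truncated version exceeds $w\log N$ in modulus with probability at most $2e^{-c\log^2N}$, and a union bound applies.

Integrating $e^{-V(t-s)}$ over $t$ and using \eqref{eq:taylor} gives $\IE e^{sG(u,v)}\le e^{\Gamma s^2}$. So the entries of $G$ are independent, centred and sub-Gaussian. This gives the bound for $\langle1_J,G1_{J'}\rangle$. It also shows that a $w\times w$ block of $G$ has norm at most $C\sqrt w$ with probability at least $1-2e^{-w}$ \cite[Theorem 4.4.5]{Ve}. Since $G$ is block bidiagonal, a) follows.

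For b), divide $I$ into intervals with lengths between $b/2$ and $b+1$. Write $f=f_0+f_1$, where $f_0$ is the average of $f$ on each interval. Then $\cE(f)\ge\frac b2\|f_1\|^2$. Each interval interacts with boundedly many others, so a) gives $|\langle f_0,Wf_0\rangle|\le C\log N\|f\|^2$. The remaining terms are at most $2\|W\|\|f_1\|\|f\|\le C\cE(f)^{1/2}\|f\|$.
\end{proof}

For $m=1$ and unit vectors $f$, part b) says that
\begin{equation}\label{eq:form}
\tfrac12\cE(f)-C\log N\le\langle f,(w-X)f\rangle\le\tfrac32\cE(f)+C\log N .
\end{equation}

\subsection{The number of outliers}

Let $\#J$ denote the number of eigenvalues in $J$, and put $n_\Delta=N\sqrt{\Delta/w^3}$.

\begin{lemma}\label{lem:count}
There are constants $C_0,c_1>0$ such that on $\Omega_N$:
\begin{itemize}
\item[a)] $\#\{|\lambda|\le C_0\sqrt w\}\ge N/2$, and $\#J_E\ge cN/E$ for $C_0\sqrt w\le E\le w/2$.
\item[b)] $\#\Jtop_\Delta\ge cn_\Delta$ for $\log^2N\le\Delta\le w/4$, and $\#\Jtop_\Delta\le Cn_\Delta$ for $\log N\le\Delta\le c_1w$.
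\end{itemize}
\end{lemma}

\begin{proof}
a) The first claim follows from $\tr B^2\le Nw$ and Weyl's inequality.

The set $\{1.4E\le p\le1.6E\}$ contains at least $cw/E$ disjoint intervals of length $c/w$. For $E\ge w/100$ we find one in the main arch. For $E\le w/100$ consider $k\in[\frac1{2E},\frac1E]$. There $|p'|\le CwE$, and in each period of $\sin(wk/2)$ the function $p$ takes all values between $0$ and $2E$.

Hence the periodic version of $B$, whose eigenvalues are $p(2\pi j/N)$, has at least $cN/E$ eigenvalues in $[1.4E,1.6E]$. It differs from $B$ by at most $w$ in Hilbert--Schmidt norm. By the Hoffman--Wielandt inequality, at most $100w^2/E^2=o(N/E)$ of the ordered eigenvalues differ by more than $E/10$. Adding $W$ moves each eigenvalue by at most $E/10$ if $C_0$ is large.

b) We have $\cE(f)\le w^3\sum_u(f_{u+1}-f_u)^2$. On the span of the first $n$ Dirichlet sine modes of $I$ this is at most $w^3(\pi n/N)^2\|f\|^2$. The lower bound follows from \eqref{eq:form} and the minimax principle.

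An eigenvector in $\Jtop_\Delta$ has $\cE(\psi)\le C\Delta$ by \eqref{eq:form}. If $c_1$ is small, Lemma~\ref{lem:symbol}a) shows that at least half of the mass of $\hat\psi$ lies in $|k|\le C\sqrt{\Delta/w^3}$. Now \eqref{eq:parseval} gives the upper bound.
\end{proof}

\section{Localisation}\label{sec:loc}

In this section the ensemble is regular. The first subsection proves a weighted bound on the eigenfunction correlator. The other two apply it with different weights.

\subsection{A deformation that preserves the band}

Here the mean is arbitrary. Fix sites $x\le y$. A \emph{weight} is a family of measurable functions $Y_u(\psi)\in[0,\frac12]$, $u\in I$, defined on vectors without zero entries. We require that $Y_u$ depends only on the ratios of $\psi_1,\dots,\psi_u$, and that $Y_u=0$ for $u<x$. Put $\theta_u=Y_u/\psi_u$.

For a symmetric band matrix $M$ of half-width $b$ define $\kappa^M_u=M1_{\le u}\psi-1_{\le u}M\psi$. Explicitly,
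\begin{equation}\label{eq:kappa}
\kappa^M_u(v)=\begin{cases}\phantom{-}\sum_{s\le u}M(v,s)\psi_s, & v>u,\\[2pt] -\sum_{s>u}M(v,s)\psi_s, & v\le u.\end{cases}
\end{equation}
This vector is supported in $(u-b,u+b]$. We define symmetric matrices $Z_M$ and $Z'_M$, both linear in $M$, by setting for $u\le v$
\[
Z_M(u,v)=\theta_u\kappa^M_u(v)+\theta_v\kappa^M_v(u),\qquad
Z'_M(u,v)=\theta_u\theta_v\langle1_{\le u}\psi,\kappa^M_v\rangle .
\]
Finally, with $\langle G,Z\rangle=\sum_{u\le v}G(u,v)Z(u,v)$, let
\[
\Phi(\psi)=\sum_{u<y}Y_u-w\sum_uY_u^2-\Gamma\|Z_X\|_\HS^2-\Gamma\|Z'_X\|_\HS^2-\langle G,Z'_X\rangle .
\]
This quantity does not depend on the normalisation of $\psi$.

\begin{proposition}\label{prop:master}
For every regular ensemble and every weight,
\[
\IE\sum_j|\psi^{(j)}_x\psi^{(j)}_y|\,e^{\Phi(\psi^{(j)})}\le1 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Coordinates.} Almost every band matrix has simple spectrum and eigenvectors without zero entries. Indeed, this fails exactly when $X$ shares an eigenvalue with one of its principal submatrices of order $N-1$, which is a polynomial condition. It does not fail for a diagonal matrix with distinct entries plus a small nearest neighbour coupling.

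We use as coordinates an eigenvalue $\lambda$, its eigenvector normalised by $\psi_1=1$, and the off-diagonal entries of $X$. The diagonal is then
\[
X(u,u)=\lambda-\sum_{v\ne u}X(u,v)\psi_v/\psi_u .
\]
Put $K=X-\lambda$, and let $K^{(1)}$ be $K$ without its first row and column. The derivatives of $X(u,u)$ with respect to $\lambda$ and $\log|\psi_v|$, $v\ge2$, are $1$ and $-K(u,v)\psi_v/\psi_u$. In this Jacobian matrix multiply row $u$ by $\psi_u$ and divide column $v$ by $\psi_v$. Then add $\psi_u$ times row $u$ to the first row for all $u\ge2$. The first row becomes $(\|\psi\|^2,0,\dots,0)$, so the determinant has modulus $\|\psi\|^2|\det K^{(1)}|$.

Let $U(X)=\sum_{0\le v-u\le b}V(X(u,v))$ and
\[
d\nu=|\det K^{(1)}|\;d\lambda\prod_{u\ge2}\frac{d\psi_u}{|\psi_u|}\prod_{0<v-u\le b}dX(u,v).
\]
The change of variables formula, with preimages counted, gives for all sites $s,t$ and all $f\ge0$
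\begin{equation}\label{eq:KS}
\IE\sum_j|\psi^{(j)}_s\psi^{(j)}_t|\,f(X,\lambda_j)=\int|\psi_s\psi_t|\,f(X,\lambda)\,e^{-U(X)}\,d\nu .
\end{equation}
In particular $\int\psi_s^2e^{-U}d\nu=1$ for every $s$.

\emph{Step 2: The deformation.} Let $A$ be the strictly lower triangular matrix with columns $Ae_u=-\theta_u1_{>u}\psi$. Define
\[
K_\pm=(1\pm A)^TK(1\pm A),\qquad X_\pm=K_\pm+\lambda,\qquad \psi^\pm_u=\psi_u\prod_{s<u}(1\pm Y_s).
\]
A telescoping sum shows that $(1\pm A)\psi^\pm=\psi$. Hence $K_\pm\psi^\pm=0$. From $K\psi=0$ we get $\kappa^X_u=K1_{\le u}\psi=-K1_{>u}\psi$, and this vector is orthogonal to $\psi$. Therefore
\[
X_\pm=X\pm Z_X+Z'_X .
\]

Let $u<v$. By \eqref{eq:kappa}, $X_\pm(u,v)$ equals $(1\pm Y_u)X(u,v)$ plus a linear combination of entries $X(s,t)$ with $t-s>v-u$. The coefficients depend only on $\psi$. It follows that $X_\pm$ is again a band matrix of half-width $b$. It also follows that, for fixed $\psi$, the off-diagonal entries undergo a triangular linear map with determinant
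\[
D_\pm=\prod_u(1\pm Y_u)^{\min(b,N-u)} .
\]

The map $\psi\mapsto\psi^\pm$ multiplies each coordinate by a positive function of the preceding ones. It is thus a bijection that preserves $\prod d\psi_u/|\psi_u|$. Finally, $1\pm A$ maps the span of $e_2,\dots,e_N$ to itself with determinant one, so $\det K^{(1)}_\pm=\det K^{(1)}$. Altogether, substituting $(X_\pm,\lambda,\psi^\pm)$ for $(X,\lambda,\psi)$ in a $\nu$-integral produces the factor $D_\pm$.

\emph{Step 3: Conclusion.} Since $\psi^-_x=\psi_x$, Steps 1 and 2 give
\[
1=\int\psi_x^2\,e^{-U(X_-)}D_-\,d\nu,\qquad
1=\int\psi_y^2\prod_{u<y}(1+Y_u)^2\,e^{-U(X_+)}D_+\,d\nu .
\]
By the Cauchy--Schwarz inequality,
\[
1\ge\int|\psi_x\psi_y|\prod_{u<y}(1+Y_u)\,\sqrt{D_+D_-}\;e^{-\frac12(U(X_+)+U(X_-))}\,d\nu .
\]
Inequality \eqref{eq:taylor} gives
\[
\tfrac12\big(U(X_+)+U(X_-)\big)\le U(X)+\langle G,Z'_X\rangle+\Gamma\|Z_X\|_\HS^2+\Gamma\|Z'_X\|_\HS^2 .
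\]
Moreover $\log(1+Y)\ge Y-Y^2/2$ and $\frac b2\log(1-Y^2)\ge-bY^2$ on $[0,\frac12]$. The claim now follows from \eqref{eq:KS}.
\end{proof}

To estimate the negative terms in $\Phi$ we introduce
\begin{gather*}
Q_u=\sum_{u-2b\le s\le u}\psi_s^2,\qquad H(M)=\sum_u\theta_u^2\|\kappa_u^M\|^2,\\
S=\sum_u\theta_u^2Q_u,\qquad S'=\max_v\sum_{v-b<u\le v}\theta_u^2Q_u .
\end{gather*}

\begin{lemma}\label{lem:cost}
For every symmetric band matrix $M$ of half-width $b$,
\[
\|Z_M\|_\HS^2\le4H(M),\quad\|Z'_M\|_\HS^2\le2S'H(M),\quad|\langle G,Z'_M\rangle|\le\|G\|\sqrt{S\,H(M)} .
\]
Consequently, on $\Omega_N$ and if $S'\le1$,
\begin{equation}\label{eq:Phi}
\Phi\ge\sum_{u<y}Y_u-C\big(wS+H(X)\big).
\end{equation}
\end{lemma}

\begin{proof}
The first bound is immediate. Only the sites in $(v-b,u]$ contribute to $\langle1_{\le u}\psi,\kappa_v^M\rangle$, which gives the second. Since $G$ is upper triangular,
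\[
\langle G,Z'_M\rangle=\sum_s\sum_{v<s+b}\theta_v\kappa^M_v(s)\cdot\psi_s\sum_{s\le u<s+b}\theta_uG(u,v).
\]
For fixed $s$, the squares of the innermost sums add up over $v$ to at most $\|G\|^2\sum_{s\le u<s+b}\theta_u^2$. The Cauchy--Schwarz inequality in $(s,v)$ gives the third bound. For \eqref{eq:Phi} note in addition that $\sum Y_u^2\le S$.
\end{proof}

\subsection{Exponential decay of all eigenvectors}

\begin{theorem}\label{thm:exp}
Let $X$ be a regular Wigner band ensemble satisfying \eqref{eq:range}. Put $\ell=w^3$ if $m\ne0$ and $\ell=w^2$ if $m=0$. Then for all $x,y\in I$
\[
\IE\Big(1_{\Omega_N}\sum_j|\psi^{(j)}_x\psi^{(j)}_y|\Big)\le Ce^{-c|x-y|/\ell}.
\]
With high probability every eigenvector has a centre $x_j$ such that $|\psi^{(j)}_y|\le N^4e^{-c|y-x_j|/\ell}$ for all $y$. In particular $\Lambda(\psi^{(j)})\le C\ell\log N$.
\end{theorem}

\begin{proof}
Let $x\le y$ and $\gamma=c_0w/\ell$ with a small constant $c_0$. Choose
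\[
Y_u=\gamma\,\psi_u^2/Q_u\quad\text{for } x\le u<y,
\]
and $Y_u=0$ otherwise. Write $\Sigma=\sum Y_u$. Since $\theta_u^2Q_u=\gamma Y_u$, we have $S=\gamma\Sigma$ and $S'\le b\gamma^2\le1$.

The vector $\kappa_u^X=K1_{\le u}\psi$ is supported in $(u-b,u+b]$, so it involves only the $\psi_s$ with $u-2b<s\le u$. Hence $H(X)\le\|K\|^2S$. On $\Omega_N$ we have $\|K\|^2\le4\|X\|^2\le C\ell/w$. For small $c_0$, inequality \eqref{eq:Phi} gives $\Phi\ge\Sigma/2$, and thus
\begin{equation}\label{eq:half}
\IE\Big(1_{\Omega_N}\sum_j|\psi^{(j)}_x\psi^{(j)}_y|\,e^{\Sigma(\psi^{(j)})/2}\Big)\le1 .
\end{equation}
The law of $X$ and the norms of $W$ and $G$ are invariant under reflection of $I$. So \eqref{eq:half} also holds for the mirror image
\[
\Sigma^*=\gamma\sum_{x<u\le y}\psi_u^2\Big/\sum_{u\le s\le u+2b}\psi_s^2 .
\]

Place $n\ge(y-x)/w-1$ consecutive blocks of $2b$ sites strictly between $x$ and $y$, and consider two neighbouring blocks. If the right one carries at least as much squared mass as the left one, it contributes at least $\gamma/2$ to $\Sigma$. Otherwise the left one contributes at least $\gamma/2$ to $\Sigma^*$. Hence $\Sigma+\Sigma^*\ge\gamma(n-1)/2$ and $e^{\Sigma/2}+e^{\Sigma^*/2}\ge e^{\gamma(n-1)/8}$. This proves the first claim.

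By Markov's inequality, with high probability $|\psi_x^{(j)}\psi_y^{(j)}|\le N^3e^{-c|x-y|/\ell}$ for all $j,x,y$. Choose $x_j$ where $|\psi^{(j)}|$ is maximal, so that $|\psi^{(j)}_{x_j}|\ge N^{-1/2}$. The entries farther than $C\ell\log N$ from $x_j$ are then below $1/N$, and the Cauchy--Schwarz inequality bounds $\Lambda$.
\end{proof}

\subsection{Dependence on the energy}

\begin{theorem}\label{thm:upper}
Let $X$ be a regular Wigner band ensemble with mean $1$ satisfying \eqref{eq:range}. With high probability the following holds.
\begin{itemize}
\item[a)] Every eigenvector satisfies $\Lambda(\psi^{(j)})\le Cw^2\big((w-\lambda_j)_++\log N\big)\log N$.
\item[b)] For $C_0\sqrt w\le E\le w/2$, the average of $\Lambda$ over the eigenvectors in $J_E$ is at most $CwE^2\log^2N$. Its average over the eigenvectors with $|\lambda|\le C_0\sqrt w$ is at most $Cw^2\log^2N$.
\end{itemize}
\end{theorem}

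We first bound $\Lambda$ by two quadratic expressions. For a unit vector $\psi$ let
\[
\cI(\psi)=\int\min(w^2,k^{-2})\,|\hat\psi(k)|^2\,dk
\]
and put $\cQ_1=w^2\log N+w\,\cI(\psi)$ and $\cQ_2=w^2\big(\log N+\cE(\psi)\big)$.

\begin{proposition}\label{prop:l1}
Under the assumptions of Theorem~\ref{thm:upper}, with high probability every eigenvector satisfies $\Lambda\le C\min(\cQ_1,\cQ_2)\log N$.
\end{proposition}

\begin{proof}
For $x\le y$ and integers $0\le i\le N$ consider the weight $Y_u=\min(\frac12,2^{-i}|\psi_u/\psi_x|)$ for $x\le u\le y$, and $Y_u=0$ otherwise. By Proposition~\ref{prop:master} and Markov's inequality, with high probability $|\psi_x\psi_y|e^{\Phi(\psi)}\le N^4$ for all these weights and all unit eigenvectors. We assume this and $\Omega_N$.

Fix a unit eigenvector $\psi$ and $\cQ\in\{\cQ_1,\cQ_2\}$. Let $x$ and $y$ be the first and the last site with $|\psi_u|\ge1/N$, so that $\Phi\le6\log N$. As $w^2\log N\le\cQ\le3w^3$, we can choose $i$ such that $\omega=2^{-i}/|\psi_x|$ satisfies
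\[
\tfrac12\sqrt{\log N/\cQ}\le\omega\le\sqrt{\log N/\cQ}\le1/w .
\]
With $\phi=1_{[x,y]}\psi$ we then have $Y_u=\omega|\phi_u|$ and $\theta_u=\omega\sgn\phi_u$. Moreover $\sum_{u<y}Y_u\ge\omega(\|\psi\|_1-2)$. It suffices to prove
\begin{equation}\label{eq:goal}
\Phi\ge\sum_{u<y}Y_u-C\omega^2\cQ ,
\end{equation}
because then $\|\psi\|_1\le2+C\log N/\omega\le C\sqrt{\cQ\log N}$.

\emph{Case $\cQ=\cQ_1$.} We have $S'\le S\le w\omega^2\le1/w$. By \eqref{eq:kappa}, $\|\kappa^W_u\|\le\|W\|\,\|1_{(u-b,u+b]}\psi\|$. Hence $H(W)\le C\omega^2w^2$. Up to sign, the entries of $\kappa_u^B$ are sums of $\psi$ over the intervals of lengths $1,\dots,b$ that end at $u$ or begin at $u+1$. By Plancherel's theorem,
\[
H(B)\le2\omega^2\sum_{n=1}^b\|1_{[1,n]}*\psi\|^2\le C\omega^2w\,\cI(\psi).
\]
Now \eqref{eq:goal} follows from \eqref{eq:Phi}.

\emph{Case $\cQ=\cQ_2$.} The preceding estimates give $H(X)\le C\omega^2w^3$. By Lemma~\ref{lem:cost}, each of $w\sum Y_u^2$, $\|Z_W\|_\HS^2$, $\|Z'_X\|_\HS^2$ and $|\langle G,Z'_W\rangle|$ is at most $C\omega^2w^2$. It remains to treat $\|Z_B\|_\HS^2$ and $\langle G,Z'_B\rangle$, where we exploit cancellations. Since $\|\psi-\phi\|^2\le1/N$, we have $\cE(\phi)\le2\cE(\psi)+4$.

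The diagonal of $Z_B$ contributes at most $4\omega^2w^2$ to $\|Z_B\|_\HS^2$. For $u<v\le u+b$,
\[
Z_B(u,v)=\theta_u\sum_{v-b\le s\le u}\psi_s-\theta_v\sum_{v<s\le u+b}\psi_s .
\]
The first sum has exactly one term more than the second. Put $d_u=\sum_{|s-u|\le b}|\psi_s-\psi_u|$. Replacing $\psi_s$ by $\psi_u$ and by $\psi_v$, respectively, we obtain
\[
|Z_B(u,v)|\le\omega\big(|\phi_u|+b\,|\phi_u-\phi_v|+d_u+d_v\big).
\]
As $\sum d_u^2\le2w\cE(\psi)$, this gives $\|Z_B\|_\HS^2\le C\omega^2\cQ_2$.

Next, writing $\theta_J=1_J\theta$,
\[
\langle G,Z'_B\rangle=-\sum_{0<t-s\le b}\psi_s\psi_t\,\langle\theta_{[s,t)},G\theta_{[s,t)}\rangle .
\]
Let $J=[s,t)$, and let $z\in\{s,t\}$ be a site where $|\psi_z|$ is the larger of the two values. Comparing $\theta_J$ with $\theta_z1_J$ and using Lemma~\ref{lem:event}a), we find
\begin{align*}
|\langle\theta_J,G\theta_J\rangle|&\le\omega^2w\log N+Cw\omega\|\theta_J-\theta_z1_J\|\\
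&\le C\omega^2w\log N+Cw\sum_{|u-z|\le b}(\theta_u-\theta_z)^2 .
\end{align*}
If $\theta_u\ne\theta_z$, then $|\phi_z|\le|\phi_u-\phi_z|$. Therefore
\[
\psi_z^2(\theta_u-\theta_z)^2\le4\omega^2\big((\phi_u-\phi_z)^2+(\psi_z-\phi_z)^2\big).
\]
Each $z$ arises from at most $w$ pairs $(s,t)$. Summation gives
\[
|\langle G,Z'_B\rangle|\le C\omega^2w^2\big(\log N+\cE(\phi)+w/N\big)\le C\omega^2\cQ_2 ,
\]
and \eqref{eq:goal} is proved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part a) follows from the bound with $\cQ_2$ and from \eqref{eq:form}.

For b) let $E\ge\sqrt w$ and let $f_k=(e^{iku})_{u\in I}$. The vectors $Bf_k$ and $p(k)f_k$ differ at no more than $2b$ sites, and there by at most $w$. Hence on $\Omega_N$
\[
\|(X-p(k))f_k\|^2\le C(wN+w^3)\le CNE^2 .
\]
We use this when $|p(k)|\ge4E$, and \eqref{eq:parseval} otherwise. The result is
\[
\sum_{|\lambda_j|\le2E}|\hat\psi^{(j)}(k)|^2\le\frac{CNE^2}{E^2+p(k)^2}.
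\]
On $2\pi(n-1)/w\le|k|\le2\pi n/w$ we have $|p|\ge\frac w{\pi n}|\sin(wk/2)|$ and $\min(w^2,k^{-2})\le Cw^2/n^2$. The integral of $E^2/(E^2+p^2)$ over this set is at most $CEn/w^2$. Summing over $n\le w$ gives
\[
\sum_{|\lambda_j|\le2E}\cI(\psi^{(j)})\le CNE\log N .
\]
Combine this with the bound by $\cQ_1$, and divide by the numbers of eigenvalues given in Lemma~\ref{lem:count}a).
\end{proof}

\section{Delocalisation}\label{sec:deloc}

No regularity is assumed in this section. In particular the entries may take only two values.

\begin{theorem}\label{thm:lower}
Let $X$ be a Wigner band ensemble with mean $1$ satisfying \eqref{eq:range}.
\begin{itemize}
\item[a)] If $w^{2/3}\le E\le w/2$, then most eigenvectors in $J_E$ are $\min(N,E^3)/\log^6N$-extended.
\item[b)] If $\log^2N\le\Delta\le w/4$, then most eigenvectors in $\Jtop_\Delta$ are $\min(N,w^2\Delta)/\log^6N$-extended.
\end{itemize}
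\end{theorem}

The norm of $W$ is far larger than the energy resolution we need. The first subsection shows that its main effect is a deterministic shift of the energy.

\subsection{Concentration in momentum}

For $w^{2/3}\le|t|\le w$ let
\[
R=\sum_{n=0}^{12}t^{-n-1}W^n,\qquad F=R-\IE R .
\]
The number $g=g(t)=\IE R(u,u)$ is the same for all $12b<u\le N-12b$. By Lemma~\ref{lem:moments}a) in the Appendix,
\begin{equation}\label{eq:g}
t\,g(t)=1+O(w/t^2),\qquad t\,g'(t)/g(t)=-1+O(w/t^2).
\end{equation}
Given $\epsilon$ with $w/|t|^3\le\epsilon\le\log^{-2}N$, define
\begin{gather*}
a(k)=|1-gp(k)|+\epsilon,\qquad\cS_t=\{k:|1-gp(k)|\le\epsilon\log N\},\\
\tau=\int\frac{|p|}a\,dk,\qquad\tau'=\int\min(1,w|k|)\,\frac{|p|}a\,dk .
\end{gather*}

\begin{proposition}\label{prop:shell}
There is a random variable $r_t\ge0$ with
\[
\IE r_t\le C\big(1+Nw\tau^2/t^4+w\tau'/|t|\big)
\]
such that on $\Omega_N$, for every set $\mathcal J$ of indices with $|\lambda_j-t|\le\epsilon|t|$,
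\[
\sum_{j\in\mathcal J}\int_{\cS_t^c}|\hat\psi^{(j)}|^2\,dk\le r_t+\frac{C|\mathcal J|}{\log N}.
\]
\end{proposition}

\begin{proof}
Let $f$ be a unit vector in the span $\mathcal V$ of these eigenvectors. Apply $R$ to the identity $(t-W)f=Bf+(t-X)f$. We have $\|R\|\le C/|t|$ and $\|W/t\|^{13}\le Cw^{-13/6}\le C\epsilon$. Hence $f=RBf+O(\epsilon)$ in norm.

By Lemma~\ref{lem:moments}a) the off-diagonal part of $\IE R$ has norm at most $Cw/t^4$. Since $\|Bf\|\le3|t|$, it also contributes $O(\epsilon)$. Moreover $Bf=1_IPf$, and $Pf$ is supported in $[1-b,N+b]$. Extending $F$ by zero, we obtain in $\ell^2(\IZ)$
\begin{equation}\label{eq:eff}
(1-gP)f=(D+F)Pf+O(\epsilon).
\end{equation}
Here $D$ is a deterministic diagonal operator with $\|D\|\le C/|t|$, supported on two intervals of length $13b$ at the ends of $I$.

Let $T$ be the convolution with symbol $(|p|/a)^{1/2}$. Distinguishing $|gp|\le2$ and $|gp|>2$ shows that $\|T\|^2\le C|t|/\epsilon$. Define $\beta$ by $\hat\beta=\sgn(p)(|p|a)^{1/2}\hat f$. Then $Pf=T\beta$, and \eqref{eq:eff} gives
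\begin{equation}\label{eq:BS}
\|\beta\|\le\|T(1-gP)f\|+\epsilon\|T\|\le\|T(D+F)T\beta\|+C\sqrt{\epsilon|t|} .
\end{equation}
Let $r_t$ be the number of singular values of $T(D+F)T$ above $\frac12$. It is at most the total number of singular values of $TFT$ and $TDT$ above $\frac14$.

For $TFT$ this number is at most $16\|TFT\|_\HS^2$. By Lemma~\ref{lem:moments}b) and $|t|\ge w^{2/3}$,
\begin{align*}
\IE\|TFT\|_\HS^2&=\sum_{s,s'\in\IZ}\operatorname{Var}\langle Te_s,RTe_{s'}\rangle\\
&\le\frac C{t^4}\sum_{\substack{u,v\in I\\|u-v|\le12b}}\|Te_u\|^2\|Te_v\|^2\le\frac{CNw\tau^2}{t^4}.
\end{align*}

For $TDT$, let $\chi$ be the projection onto functions supported in the two intervals. Let $\chi_0$ be the projection onto those with sum zero on each interval. Then $\pm TDT\le C|t|^{-1}T\chi T$, and $\chi-\chi_0$ has rank two. A plane wave satisfies $\|\chi_0e^{ik\cdot}\|^2\le Cw\min(1,w|k|)$, so $\tr T\chi_0T\le Cw\tau'$. Thus $TDT$ has at most $4+Cw\tau'/|t|$ singular values above $\frac14$. This proves the bound on $\IE r_t$.

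The map $f\mapsto\beta$ is linear. By \eqref{eq:BS}, $\mathcal V$ therefore has a subspace of codimension at most $r_t$ whose unit vectors satisfy $\|\beta\|^2\le C\epsilon|t|$. For these vectors
\[
\int_{\cS_t^c}|p|\,|\hat f|^2\,dk\le\frac{C|t|}{\log N}.
\]
On the other hand $\int p|\hat f|^2dk=\langle f,(X-W)f\rangle=t+O(\epsilon|t|+\sqrt w)$, and $|p|\le|t|(1+C/\log N)$ on $\cS_t$. It follows that $\int_{\cS_t}|\hat f|^2dk\ge1-C/\log N$.

The sum in the statement is the trace over $\mathcal V$ of a quadratic form with values in $[0,1]$ on unit vectors. Evaluating it in a basis adapted to the subspace proves the claim.
\end{proof}

\begin{lemma}\label{lem:tau}
With the sum running over the arches of height $h\ge|t|/4$,
\[
\tau\le C\log N\Big(1+\frac{|t|}w\sum\big(\epsilon+\big|\log(h|g|)\big|\big)^{-1/2}\Big).
\]
If $t\ge3w/4$, then $\tau'\le C\log N$.
\end{lemma}

\begin{proof}
The set $\{|gp|\le\frac12\}$ contributes at most $2\int|p|\,dk\le C\log N$. On $\{|gp|\ge2\}$ the integrand is at most $C|t|$, and this set has measure at most $C/|t|$.

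On the remaining part of an arch use the variable $s$ of Lemma~\ref{lem:symbol}b), and put $s_0=\log(h|g|)$. There $a\ge\frac12|s-s_0|+\epsilon$, so the contribution is at most
\[
\frac{C|t|}w\int_0^\infty\frac{ds}{\sqrt s\,(|s-s_0|+\epsilon)}\le\frac{C|t|\log N}{w\sqrt{|s_0|+\epsilon}} .
\]

Let $t\ge3w/4$. Outside the main arch $|p|\le w/3$, and so $|gp|\le\frac12$. On the main arch $|p'|\ge cw^2|k|\,p$ by Lemma~\ref{lem:symbol}b). Its contribution to $\tau'$ is therefore at most $Cw^{-1}\int_0^w(|1-gp|+\epsilon)^{-1}dp\le C\log N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $\delta\in(0,1)$. In both parts we choose a small number $\alpha=\alpha(\delta)$. Once it is chosen, constants may depend on it.

\medskip\noindent\emph{Part a).} Let $L=\min(N,E^3)\ge w^2$ and $\eta=Ew\log^4N/L$. Let $t$ run through the points $\pm(E+n\eta)$, $n\ge0$, that lie in $J_E$, and put $\epsilon=\eta/|t|$. These values of $\epsilon$ are admissible. Assign every eigenvalue in $J_E$ to a grid point within distance $\eta$.

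By \eqref{eq:g}, on each half of the grid $\log|g|$ is monotone with steps of order $\eta/E$. For each arch the grid average of $(\epsilon+|\log(h|g|)|)^{-1}$ is therefore at most $C\log N$. At most $Cw/E$ arches occur in Lemma~\ref{lem:tau}. By Minkowski's inequality the grid average of $\tau^2$ is at most $C\log^3N$. Since $\tau'\le\tau$,
\[
\sum_t\IE r_t\le C\,\frac E\eta\,\log^3N\Big(\frac{Nw}{E^4}+\frac wE\Big)\le\frac{CN}{E\log N}.
\]

We also discard the momenta in
\[
\cB=\{|p|\ge E/2\}\cap\big(\{|\sin wk|\le\alpha\}\cup\{|p'|\le\alpha w|p|\}\big).
\]
By Lemma~\ref{lem:symbol} this set has measure at most $C\alpha/w$ in each arch and $C\alpha/E$ in total. By \eqref{eq:parseval} all eigenvectors together have mass at most $C\alpha N/E$ on it.

Recall that $\#J_E\ge cN/E$. We combine these estimates with Proposition~\ref{prop:shell} and Markov's inequality. For small $\alpha$, with high probability, the average mass of $\hat\psi^{(j)}$ outside the set $\cS_t\setminus\cB$ of its grid point is at most $\delta^2/4$. Hence all but a fraction $\delta$ of the eigenvectors in $J_E$ lie within distance $\sqrt\delta/2$ of a vector $\varphi$ with $\|\varphi\|\le1$ whose Fourier transform is supported in some $\cS_t\setminus\cB$. We claim that
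\begin{equation}\label{eq:L4}
\|\varphi\|_4^4\le C\log^5N/L .
\end{equation}
On any set of at most $L/\log^6N$ sites, $\varphi$ then has norm $O(\log^{-1/4}N)$ by H\"older's inequality, and a) follows.

To prove \eqref{eq:L4}, put $\epsilon'=\epsilon\log N$. Split $\cS_t\setminus\cB$ into four pieces according to the signs of $k$ and of $\sin wk$. By the triangle inequality and symmetry, we may assume that $\hat\varphi$ is supported in one piece $\mathcal P$, on which $k>0$. The Cauchy--Schwarz inequality gives
\[
\|\varphi\|_4^4=\|\hat\varphi*\hat\varphi\|_2^2\le\sup_\xi|\mathcal P\cap(\xi-\mathcal P)| .
\]
On $\cS_t$ the function $\log|p|$ takes values in an interval of length $C\epsilon'$. It is concave on each arch, and on $\mathcal P$ its slope exceeds $\alpha w$ in modulus. So $\mathcal P$ has measure at most $C\epsilon'/w$ in each arch. It remains to show that $\mathcal P\cap(\xi-\mathcal P)$ meets only a bounded number of arches.

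Put $z=1/|g|$ and $\Theta(k)=\arcsin(z\sin(k/2))$. On $\mathcal P$ we have $z\sin(k/2)=|\sin(wk/2)|+O(\epsilon')$, and both $|\sin(wk/2)|$ and $|\cos(wk/2)|$ are at least $\alpha/2$. Therefore
\[
wk/2=\pm\Theta(k)+O(\epsilon')\pmod\pi
\]
on $\mathcal P$, with a fixed sign. Moreover $\mathcal P$ lies in the interval $\{0<k<\pi:\alpha/4\le z\sin(k/2)<1\}$, where
\[
\Theta''(k)=\frac{(z^2-1)\,z\sin(k/2)}{4\,(1-z^2\sin^2(k/2))^{3/2}}\ge cE^2 .
\]
If $k$ and $\xi-k$ both lie in $\mathcal P$, then $\Theta(k)+\Theta(\xi-k)=\pm w\xi/2+O(\epsilon')$ modulo $\pi$. The left side takes values in $[0,\pi]$ and has second derivative at least $cE^2$. This confines $k$ to at most four intervals of length $C\sqrt{\epsilon'}/E$. Since $E\ge w^{2/3}$ and $\epsilon'\le\log^5N/w$, these are shorter than $1/w$. Thus $|\mathcal P\cap(\xi-\mathcal P)|\le C\epsilon'/w$, which is \eqref{eq:L4}.

\medskip\noindent\emph{Part b).} Let $L=\min(N,w^2\Delta)\ge w^2$. By Lemma~\ref{lem:count}b) we can choose $\alpha$ so small that the eigenvalues above $w-\alpha\Delta$ form a fraction at most $\delta/2$ of those in $\Jtop_\Delta$. Cover $[w-\Delta,w-\alpha\Delta]$ by a grid of spacing
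\[
\eta=\sqrt{w^3\Delta}\,\log^3N/L ,
\]
and put $\epsilon=\eta/t$. We have $\log^3N/w\le\eta\le\sqrt{\Delta/w}\,\log^3N$. Hence $\epsilon$ is admissible and $\eta\log N=o(\Delta)$.

By \eqref{eq:g}, $1/g=t+O(1)$, so that $\log(wg)\ge c\Delta/w$. All other arches have $hg\le\frac12$. Lemma~\ref{lem:tau} gives $\tau\le C\sqrt{w/\Delta}\,\log N$ and $\tau'\le C\log N$. Therefore
\[
\sum_t\IE r_t\le C\,\frac\Delta\eta\,\log^2N\Big(\frac N{w^2\Delta}+1\Big)\le\frac{Cn_\Delta}{\log N}.
\]
We argue as before, using $\#\Jtop_\Delta\ge cn_\Delta$. With high probability all but a fraction $\delta$ of the eigenvectors in $\Jtop_\Delta$ lie within distance $\sqrt\delta/2$ of a vector $\varphi$ with $\|\varphi\|\le1$ and Fourier support in some $\cS_t$.

On $\cS_t$ we have $|p-1/g|\le C\eta\log N$. This set thus lies in the part of the main arch where $w/2\le p\le w-\alpha\Delta/2$. There $|p'|\ge c\sqrt{w^3\Delta}$ by Lemma~\ref{lem:symbol}b). Consequently
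\[
\|\varphi\|_\infty^2\le|\cS_t|\le C\log^4N/L ,
\]
and b) follows. \qed

\section{The mobility edge and the de Finetti case}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part a) follows from Theorem~\ref{thm:exp}, since $w^3\le N^{1-3\varepsilon}$.

In part b) we have $N^{1-\varepsilon}/w^2\ge N^\varepsilon$. Theorem~\ref{thm:upper}a) therefore gives $\Lambda\le CN^{1-\varepsilon}\log N$ in the first statement. In the second statement $w^2\Delta\ge N$ and $E^3\ge N\ge w^2$, so both parts of Theorem~\ref{thm:lower} apply with the minimum equal to $N$. The third statement is Theorem~\ref{thm:upper}b), because $wE^2$ and $w^2$ are at most $N^{1-\varepsilon}$.
\end{proof}

Finally we turn to the strict de Finetti band ensembles of \cite{KK}. Here the entries $X(u,v)$, $0\le v-u\le b$, are distinct terms of an infinite exchangeable sequence $(\xi_i)$ with all moments finite. By the theorem of de Finetti and Hewitt--Savage \cite{HS}, the sequence is i.i.d.\ conditionally on a random law $\rho$. The mean of $\rho$ is the limiting empirical mean $\bar m=\lim\frac1n\sum_{i\le n}\xi_i$.

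We call the ensemble regular if $\rho$ is almost surely regular. This holds, for example, after independent Gaussian noise of any fixed positive variance is added to each $\xi_i$. In the intermediate range of bandwidths, the empirical mean alone decides whether all eigenvectors are localised.

\begin{corollary}
Consider a regular strict de Finetti band ensemble satisfying \eqref{eq:range}. Let $\varepsilon>0$, and let $\mathcal L_N$ be the event that every eigenvector has $\Lambda\le N^{1-\varepsilon}$.
\begin{itemize}
\item[a)] If $w\le N^{1/3-\varepsilon}$, then $\IP(\mathcal L_N)\to1$.
\item[b)] If $N^{1/3+\varepsilon}\le w\le N^{1/2-\varepsilon}$, then the indicator of $\mathcal L_N$ converges in probability to the indicator of $\{\bar m=0\}$.
\end{itemize}
\end{corollary}

\begin{proof}
Condition on $\rho$. By Theorem~\ref{thm:exp} the conditional probability of $\mathcal L_N$ tends to one in case a), and also in case b) if $\bar m=0$. In case b) with $\bar m\ne0$, apply Theorem~\ref{thm:lower}a) to $X/\bar m$ with $E=w/2$. With high probability there are then eigenvectors with $\Lambda\ge cN/\log^6N$, so the conditional probability tends to zero. Dominated convergence completes the proof.
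\end{proof}

\appendix
\section{Moment estimates for powers of the centred part}

We supply the two estimates used in Section~\ref{sec:deloc}.

\begin{lemma}\label{lem:moments}
Fix $n\ge1$ and assume \eqref{eq:range}.
\begin{itemize}
\item[a)] We have $|\IE W^n(u,u)|\le C_nw^{n/2}$, and this expectation does not depend on $u$ for $nb<u\le N-nb$. The off-diagonal part of $\IE W^n$ vanishes for $n\le2$ and has norm at most $C_nw^{(n-1)/2}$.
\item[b)] For every deterministic real matrix $M$,
\[
\operatorname{Var}\big(\tr MW^n\big)\le C_n\,w^{4(n-1)/3}\sum_{|u-v|\le nb}M(u,v)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) Expand $\IE W^n(u,v)$ as a sum over paths of length $n$. Only paths that use each of their edges, including loops, at least twice contribute. There are at most $C_nw^l$ paths that start at $u$ and have $l$ distinct edges, and $l\le n/2$. If $v\ne u$, some edge is used an odd number of times. Then $n\ge3$ and $l\le(n-1)/2$. The norm of a symmetric matrix is bounded by its largest absolute row sum. Finally, paths that start at $nb<u\le N-nb$ are not affected by the ends of $I$.

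b) We may assume that $M(u,v)=0$ for $|u-v|>nb$. The case $n=1$ is immediate, so let $n\ge2$. We use the Efron--Stein inequality.

Resampling the entry $(u,v)$ replaces $W$ by $W'=W+\Xi$, where $\Xi$ is supported on $(u,v)$ and $(v,u)$. Let $\zeta$ be the maximum of $\|\Xi\|$ over all entries. Fix $\gamma>0$. Since $\rho$ has all moments and $N\le w^{1/q}$, every moment of $\zeta w^{-\gamma}$ is bounded. The same holds for $\|W\|w^{-1/2-\gamma}$, because part a) gives $\IE\|W\|^{2l}\le C_lNw^l$ for every $l$.

Sort the terms of $W'^n-W^n$ by the first and the last occurrence of $\Xi$. With $M_{ij}=W^jMW^i$ this gives
\[
\tr M(W'^n-W^n)=\sum_{i+j=n-1}\tr M_{ij}\Xi+\sum_{i+j\le n-2}\tr M_{ij}\,\Xi\,W'^{\,n-2-i-j}\,\Xi .
\]
A term of the first sum involves only $M_{ij}(u,v)$ and $M_{ij}(v,u)$. A term of the second may also involve $M_{ij}(u,u)$ and $M_{ij}(v,v)$. Each of these diagonal entries occurs for at most $w$ choices of $(u,v)$. Since $\|M_{ij}\|_\HS\le\|W\|^{i+j}\|M\|_\HS$, the sum of the squared differences over all $(u,v)$ is at most
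\[
C_n\Big(\zeta^2\|W\|^{2(n-1)}+w\,\zeta^4(\|W\|+\zeta)^{2(n-2)}\Big)\|M\|_\HS^2 .
\]
Its expectation is at most $C_nw^{n-1+2n\gamma}\|M\|_\HS^2$. The choice $\gamma=1/12$ proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Au} B. Au: BBP phenomena for deformed random band matrices, arXiv:2304.13047.

\bibitem{CMI} G. Casati, L. Molinari, F. Izrailev: Scaling properties of band random matrices, \textit{Phys. Rev. Lett.} \textbf{64}, 1851--1854 (1990).

\bibitem{CL} S. Chakraborty, K. Luh: An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs, arXiv:2612.22704.

\bibitem{CS} N. Chen, C. K. Smart: Random band matrix localization by scalar fluctuations, arXiv:2206.06439.

\bibitem{CPSS} G. Cipolloni, R. Peled, J. Schenker, J. Shapiro: Dynamical localization for random band matrices up to $W\ll N^{1/4}$, arXiv:2206.05545.

\bibitem{Dr} R. Drogin: Localization of one-dimensional random band matrices, arXiv:2508.05802.

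\bibitem{DL1} L. Dumaz, C. Labb\'e: Localization crossover for the continuous Anderson Hamiltonian in 1-d, arXiv:2102.09316.

\bibitem{DL2} L. Dumaz, C. Labb\'e: The delocalized phase of the Anderson Hamiltonian in 1-d, arXiv:2102.05393.

\bibitem{ER} L. Erd\H{o}s, V. Riabov: The zigzag strategy for random band matrices, arXiv:2506.06441.

\bibitem{Fe} C. Fefferman: Inequalities for strongly singular convolution operators, \textit{Acta Math.} \textbf{124}, 9--36 (1970).

\bibitem{FK} Z. F\"uredi, J. Koml\'os: The eigenvalues of random symmetric matrices, \textit{Combinatorica} \textbf{1}, 233--241 (1981).

\bibitem{FM} Y. V. Fyodorov, A. D. Mirlin: Scaling properties of localization in random band matrices: a $\sigma$-model approach, \textit{Phys. Rev. Lett.} \textbf{67}, 2405--2409 (1991).

\bibitem{HS} E. Hewitt, L. J. Savage: Symmetric measures on Cartesian products, \textit{Trans. Amer. Math. Soc.} \textbf{80}, 470--501 (1955).

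\bibitem{KK} W. Kirsch, T. Kriecherbauer: Random matrices with exchangeable entries, arXiv preprint (2018).

\bibitem{KS} H. Kunz, B. Souillard: Sur le spectre des op\'erateurs aux diff\'erences finies al\'eatoires, \textit{Comm. Math. Phys.} \textbf{78}, 201--246 (1980).

\bibitem{Pf} C.-E. Pfister: On the symmetry of the Gibbs states in two dimensional lattice systems, \textit{Comm. Math. Phys.} \textbf{79}, 181--188 (1981).

\bibitem{Sch} J. Schenker: Eigenvector localization for random band matrices with power law band width, \textit{Comm. Math. Phys.} \textbf{290}, 1065--1097 (2009).

\bibitem{Ve} R. Vershynin: \textit{High-Dimensional Probability}, Cambridge University Press (2018).

\bibitem{YY} H.-T. Yau, J. Yin: Delocalization of one-dimensional random band matrices, arXiv:2501.01718.

\bibitem{Zy} A. Zygmund: On Fourier coefficients and transforms of functions of two variables, \textit{Studia Math.} \textbf{50}, 189--201 (1974).

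\end{thebibliography}

\end{document}
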